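# Approximation Thresholds for Joint Inventory and Assortment Personalization under Closed Families of Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic assortment personalization (DAP), a seller stocks at most $B$ units and then adapts the displayed assortment to each arriving customer's type. The one-customer case is joint assortment and customization (JAC). We associate with every family of substitutable choice models a constant $\gamma$, defined in terms of a single customer, and show that it governs both problems.

Suppose that space-constrained assortment optimization for one type admits an approximation scheme. We give a $(\gamma-\varepsilon)$-approximation for DAP with i.i.d. types and any explicitly listed distribution of the number of customers. For arbitrarily correlated arrivals, given as an explicit scenario tree, we obtain $(1-1/e)\gamma-\varepsilon$. If the family is closed under adding product variants and under scaling and capping purchase probabilities, then $\gamma+\varepsilon$ is NP-hard already for JAC. Under these two assumptions, JAC and i.i.d. DAP therefore have exactly the same approximation threshold, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

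Finally, with no closure assumption, we show that both problems are NP-hard to approximate within any constant under nested logit choice, even with one nest and any fixed dissimilarity parameter in $(0,1)$.

## 1. Introduction

A retailer with limited storage makes two linked decisions. Before the season it chooses its stock. During the season it observes each customer's type and chooses which in-stock products to display. This is the *dynamic assortment personalization* (DAP) problem. With a single customer it becomes *joint assortment and customization* (JAC), the static problem of choosing a common catalog and one assortment from it for each type.

Feldman, Huang and Zhang (2026) connect the two problems for all substitutable choice models. They turn an $\alpha_{\rm JAC}$-approximation for JAC into a DAP guarantee of $0.486\,\alpha_{\rm JAC}$ for deterministic or Poisson horizons, and $0.4328\,\alpha_{\rm JAC}$ for increasing-failure-rate (IFR) horizons. Their reduction raises two questions. How large can $\alpha_{\rm JAC}$ be for a given family of choice models? And must the dynamic problem lose anything relative to the static one?

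We answer both questions for i.i.d. types and for families that are closed under two operations and have a tractable single-type problem. The best possible $\alpha_{\rm JAC}$ is a Poisson correlation gap of the family, and DAP can be approximated to that same factor.

**Related work on assortment personalization.** El Housni and Topaloglu (2023) introduce JAC. Under multinomial logit (MNL) choice, Udwani (2025) obtains $1/2-\varepsilon$, and El Housni and Hennebelle (2026) obtain $1/2$ by comparing independent and correlated product availability. Bai et al. (2025) and Sun, Udwani and Shen (2025) give constant factors for DAP under MNL. The closest work is the general reduction of Feldman et al. (2026), which builds on Fu et al. (2026). For the related problem in which all stock must be displayed, Sun and Udwani (2026) match the static factor $1-1/e$ under Markov chain choice with uniform prices.

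**Table 1. Guarantees for DAP.**

| Paper | Choice model | I.i.d. types, random horizon | Time-varying types, fixed horizon | Correlated types |
|---|---|---|---|---|
| Bai et al. | MNL | — | $\frac14(1-1/e)$ | — |
| Sun, Udwani and Shen | MNL | $1/4$ | $\frac12(1-1/e)$ | — |
| Feldman et al. | Substitutable | $0.4328\,\alpha_{\rm JAC}$ (IFR) | $0.486\,\alpha_{\rm JAC}$ | — |
| **This paper** | Closed family | $\alpha^\star_{\rm JAC}$ (optimal) | $(1-1/e)\,\alpha^\star_{\rm JAC}$ | $(1-1/e)\,\alpha^\star_{\rm JAC}$ |
| **This paper** | MNL | $1/2$ | $\frac12(1-1/e)$ | $\frac12(1-1/e)$ |

*Notes.* Arbitrarily small losses are omitted. The closed-family row assumes a single-type approximation scheme and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There, $\alpha^\star_{\rm JAC}=\gamma$ is the best factor attainable for JAC.

**Related work on rounding and hardness.** Our constant is a capacitated relative of the correlation gap (Agrawal et al. 2012, Chekuri et al. 2014). Our relaxation uses the availability constraints familiar from Papadimitriou et al. (2021). Discarding resources to control correlations appears in Braverman et al. (2022).

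The hardness proofs follow the multi-prover approach of Feige (1998) and use dummy questions in the manner of Feige and Kilian (2000). Barman, Fawzi and Fermé (2021) prove that a Poisson ratio is the threshold for sublinear concave coverage. Their argument relies on concavity, which optimal assortment revenue lacks.

### 1.1 Contributions

**A lossless treatment of stockouts.** We stock independent Poisson quantities and maintain a virtual inventory that remains exactly independent Poisson throughout the season. Each customer can then be analyzed separately. These algorithms need no closure assumption.

**An exact threshold and a dichotomy.** For closed families we prove matching hardness. We also characterize the closed families that admit a constant factor, and the characterization is the same for JAC and for DAP with correlated arrivals.

**Hardness under nested logit.** The constant factors known for MNL do not extend to a single nest with any dissimilarity parameter in $(0,1)$.

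**Limitations.** For time-varying or correlated types, we locate the threshold only within a factor $1-1/e$. Our policies reoptimize during the season, and their running time is polynomial in the horizon length or tree size. The policy of Feldman et al. is static, and their comparison with $\alpha_{\rm JAC}$ also holds for families that are not closed.

## 2. Problem Formulation and Main Results

### 2.1 Preliminaries

**Products and customer choice.** Product $i\in\mathcal N=[n]$ has revenue $r_i\ge0$. A choice model gives the probability $\pi(i,S)$ of buying $i$ from assortment $S$, with $\pi(i,S)=0$ for $i\notin S$ and $\sum_i\pi(i,S)\le1$. Write $R_\rho(S)=\sum_i\rho_i\pi(i,S)$.

**Assumption 1 (Substitutability).** $\pi(i,A)\ge\pi(i,S)$ whenever $i\in A\subseteq S$.

A *family* $\mathcal F$ is a set of encoded models that satisfy Assumption 1 and have rational probabilities computable in polynomial time. In an instance *over* $\mathcal F$, each type $k\in[K]$ has a model $\pi^k\in\mathcal F$.

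**Inventory and customer arrivals.** The seller stocks $c\in\mathbb Z_+^n$ with $\sum_ic_i\le B$. After seeing a customer's type, it offers any set of in-stock products. Choices are independent given types and assortments, and each purchase consumes one unit. Let $\mathrm{OPT}$ be the largest expected revenue over inventories and nonanticipative policies. We use two arrival models.

* *Stationary arrivals.* Types are i.i.d. with probabilities $\lambda_k$. The number of customers $T\le H$ is independent of types and choices and is not known in advance. The input lists $q_t=\Pr(T\ge t)$ for $t\in[H]$.
* *Tree arrivals.* The input lists a rooted forest of market states. An exogenous random path starts at a root, is observed as it unfolds, and may stop anywhere. It reaches state $v$ with probability $q_v>0$. Given the path, each visited state $v$ independently brings a type-$k$ customer with probability $\lambda_{vk}$, where $p_v=\sum_k\lambda_{vk}\le1$, and otherwise brings nobody.

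A single path models time-varying types with a random horizon. Any explicitly listed distribution over type sequences is modeled by its tree of prefixes.

**Joint assortment and customization.** JAC is the stationary case $T=1$:
$$\max_{|I|\le B}\ \sum_k\lambda_k\max_{A\subseteq I}R^k_r(A).$$

**Computational assumption.** An *$\alpha$-oracle* for $\mathcal F$ is a polynomial-time $\alpha$-approximation for the single-type problem
$$\max\Big\{R_\rho(A):\ \sum_{i\in A}b_i\le C\Big\},\qquad \pi\in\mathcal F,\quad \rho,b,C\ge0 .$$
The family has an *approximation scheme* if it has an $\alpha$-oracle for every $\alpha<1$. We describe algorithms with exact sampling. Finite precision changes their laws by an exponentially small amount.

**The Poisson gap.** For a model $\pi$, revenues $r$ and caps $u\ge0$, let
$$\Phi(u)=\max_{\nu}\ \sum_i r_i\min\big\{u_i,\ \mathbb E_{A\sim\nu}\,\pi(i,A)\big\},$$
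where $\nu$ ranges over distributions on assortments. The function $\Phi$ is concave.

**Definition 1.** The *Poisson gap* $\gamma=\gamma(\mathcal F)$ is the largest number in $[0,1]$ with the following property. Take any $\pi\in\mathcal F$, any $r\ge0$, any random assortment $Q$, and any $x$ with $x_i\ge\Pr(i\in Q)$. Let $y_i=\mathbb E\,\pi(i,Q)$, and let $N_i\sim\mathrm{Poisson}(x_i)$ be independent. Then, with $0/0=0$,
$$\mathbb E\,\Phi\big((N_iy_i/x_i)_{i}\big)\ \ge\ \gamma\; r\cdot y. \tag{1}$$

Thus $\gamma$ is the share of revenue that survives when correlated availability is replaced by independent Poisson stock, and no unit may sell faster than its planned rate $y_i/x_i$.

### 2.2 Approximation Algorithms

Both algorithms below are randomized and always respect the capacity. For fixed $\varepsilon>0$, they compute the inventory and every offer in polynomial time.

**Theorem 1 (Tree arrivals).** *Suppose $\mathcal F$ has an $\alpha$-oracle. Let $p=\max_vp_v$ and $\kappa=(1-e^{-p})/p\ge1-1/e$. For DAP over $\mathcal F$ with tree arrivals, one can earn at least $(\kappa\alpha^2\gamma-\varepsilon)\mathrm{OPT}$ in expectation.*

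**Theorem 2 (Stationary arrivals).** *Suppose $\mathcal F$ has an $\alpha$-oracle. For DAP over $\mathcal F$ with stationary arrivals, one can earn at least $(\alpha^2\gamma-\varepsilon)\mathrm{OPT}$ in expectation.*

The next result illustrates Definition 1. A *single-offer* model has $\pi(i,S)=0$ whenever $|S|\ge2$. These models describe matching with stochastic rewards.

**Proposition 1.** *The single-offer family has $\gamma=1-1/e$. The MNL family has $\gamma\ge1/2$.*

MNL has an approximation scheme (Désir, Goyal and Zhang 2022), which gives the last row of Table 1.

### 2.3 Matching Hardness

**Definition 2.** A family $\mathcal F$ is *closed* if the following models belong to $\mathcal F$, and can be constructed in polynomial time, for every $\pi\in\mathcal F$.

1. *Lifts.* For each partial map $\sigma$ from a new product set to $\mathcal N$, some model $\pi'$ in which products outside the domain of $\sigma$ are never bought and
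$$\sum_{j:\sigma(j)=i}\pi'(j,S)\le\pi(i,\sigma(S))\qquad\text{for all }i,S.$$
Equality must hold whenever $\sigma$ is defined and one-to-one on $S$.
2. *Dampings.* The model $\min\{u_i,\ a_i\pi(i,S)\}$, for all rational $a,u\in[0,1]^n$.

A lift adds variants that a type regards as interchangeable. A damping applies a conversion rate and a ceiling to each product.

The single-offer family is closed. More generally, any one substitutable model $\pi$ on $m$ products generates a closed family. Its members are $\pi'(j,S)=\min\{u_j,a_j\pi(\sigma(j),\sigma(S))\}$ when $\sigma$ is defined and one-to-one on $S$, and zero otherwise. For this family, enumerating sets of size at most $m$ is an exact oracle. The MNL family itself is not closed.

**Theorem 3 (Hardness).** *For every closed $\mathcal F$ and $\varepsilon>0$, it is NP-hard to approximate JAC over $\mathcal F$ within $\gamma+\varepsilon$, even with unit revenues.*

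**Corollary 1 (Exact threshold).** *Let $\mathcal F$ be closed and have an approximation scheme, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The supremum of the factors attainable in randomized polynomial time equals $\gamma$ both for JAC and for DAP with stationary arrivals. For tree arrivals it lies in $[(1-1/e)\gamma,\ \gamma]$.*

**Corollary 2 (Dichotomy).** *Let $\mathcal F$ be closed, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The following are equivalent:*

*(a) JAC over $\mathcal F$ has a constant-factor approximation;*

*(b) DAP over $\mathcal F$ with tree arrivals has a constant-factor approximation;*

*(c) $\gamma>0$, and $\mathcal F$ has a possibly randomized $\alpha$-oracle for some constant $\alpha>0$.*

Our last result concerns the nested logit model with one nest. Given weights $v_i\ge0$ and $V(S)=\sum_{i\in S}v_i$, it sets
$$\pi(i,S)=\frac{v_i}{V(S)}\cdot\frac{V(S)^\theta}{1+V(S)^\theta},\qquad i\in S.$$
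The case $\theta=1$ is MNL.

**Theorem 4 (Nested logit).** *Fix $\theta\in(0,1)$. If every type follows this model with its own weights, and revenues are common to all types, then JAC is NP-hard to approximate within any constant factor. Hence so is DAP.*

## 3. Proof of Theorem 1

The proof has three steps. We solve a relaxation that tracks product availability, implement it with a virtual Poisson inventory, and then enforce the capacity. Throughout, $1/\varepsilon\ge4$ is an integer. All lemmas are proved in the Electronic Companion.

### 3.1 Step 1: An availability relaxation

Write $v'\prec v$ if $v'$ is a strict ancestor of $v$. The variables are a vector $x\ge0$ and a distribution $\nu_{vk}$ on assortments for each $v,k$. Put
$$m_{ivk}=\Pr_{A\sim\nu_{vk}}(i\in A),\qquad y_{ivk}=\mathbb E_{A\sim\nu_{vk}}\pi^k(i,A),\qquad y_{iv}=\sum_k\lambda_{vk}y_{ivk}.$$
The relaxation is
$$\max\ \sum_vq_v\,r\cdot y_v\quad\text{s.t.}\quad\sum_ix_i\le B,\qquad m_{ivk}+\sum_{v'\prec v}y_{iv'}\le x_i\quad\forall i,v,k. \tag{LP}$$

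**Lemma 1.** *The value of (LP) is at least $\mathrm{OPT}$. Given an $\alpha$-oracle, both (LP) and the problem defining $\Phi(u)$ can be solved within a factor $(1-\varepsilon)\alpha$ in polynomial time.*

Take such a solution of (LP). Multiply it by $1-2\varepsilon$, moving the freed probability to the empty assortment. From now on, $(x,m,y)$ denotes this scaled solution.

### 3.2 Step 2: A virtual Poisson inventory

The construction has multipliers $M_v\ge1$. In this section all of them equal one. Section 4 uses other values. Define
$$z_i=(1+\varepsilon)\Big(x_i+\sum_v(M_v-1)y_{iv}\Big),\qquad z_{iv}=z_i-\sum_{v'\prec v}M_{v'}y_{iv'}.$$
Then
$$z_{iv}\ge\frac{\varepsilon z_i}{1+\varepsilon}+\Big(x_i-\sum_{v'\prec v}y_{iv'}\Big)+(M_v-1)y_{iv}.$$
The middle term is at least $\max_km_{ivk}\ge y_{iv}$. Therefore, for every $k$,
$$z_{iv}\ \ge\ \max\{m_{ivk},\ M_vy_{iv},\ \varepsilon z_i/2\}. \tag{2}$$

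**The policy.** Ignore the capacity for now, and stock independent quantities $c_i\sim\mathrm{Poisson}(z_i)$. Keep a vector $N$ of *virtual units*, initially equal to $c$.

On reaching $v$, set $u^k_i=N_iy_{ivk}/z_{iv}$. For every type $k$, use Lemma 1 to compute a distribution $\hat\nu_k$ for $\Phi^k(u^k)$. If type $k$ arrives, draw $A\sim\hat\nu_k$ and offer the products of $A$ that are physically in stock. The *planned sales* are
$$g_{iv}=\sum_k\lambda_{vk}\min\big\{u_i^k,\ \mathbb E_{A\sim\hat\nu_k}\pi^k(i,A)\big\}\ \le\ N_i\,y_{iv}/z_{iv}. \tag{3}$$
After observing the outcome at $v$, delete virtual units as in the next lemma. Let $\kappa_v=\min\{1,(1-e^{-M_vp_v})/p_v\}$, with $\kappa_v=1$ if $p_v=0$.

**Lemma 2.** *The deletions can be sampled in polynomial time so that, conditional on the history before the outcome at $v$:*

*(a) each virtual unit of each product $i$ is deleted independently with probability $M_vy_{iv}/z_{iv}$;*

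*(b) for each $i$ physically in stock, the probability that $i$ is bought and a virtual unit of $i$ is deleted is at least $\kappa_vg_{iv}$.*

**Credits.** The physical and virtual inventories may drift apart, so we count sales through credits. If $i$ is physically in stock on reaching $v$, its credit $X_{iv}$ is the indicator of the event in (b). Otherwise, $X_{iv}$ is the number of its virtual units deleted at $v$. Expectations of quantities indexed by $v$ are conditional on reaching $v$.

**Lemma 3.** *(a) $\mathbb E[r\cdot g_v]\ge(1-\varepsilon)\alpha\gamma\;r\cdot y_v$.*

*(b) Conditional on the history before the outcome at $v$, the mean of $X_{iv}$ is at least $\kappa_vg_{iv}$.*

*(c) On every sample path and after every state, the cumulative sales of each product are at least its cumulative credit.*

### 3.3 Step 3: Enforcing the capacity

If $B<8\varepsilon^{-6}$, enumerate the polynomially many inventories. Each has a constant number of sub-inventories, so backward induction finds an optimal policy.

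Otherwise, follow Step 2, but stock nothing on the event $O=\{\sum_ic_i>B\}$. We have
$$\sum_iz_i\le(1-\varepsilon/2)B. \tag{4}$$
Chebyshev's inequality gives $\Pr(\sum_ic_i\ge B)\le4/(\varepsilon^2B)\le\varepsilon^2$. For Poisson variables, $\mathbb E[c_i\mathbf 1_O]=z_i\Pr(\sum_jc_j\ge B)$. Using $N_i\le c_i$, (2) and (3),
$$\mathbb E[g_{iv}\mathbf 1_O]\le\frac{y_{iv}z_i}{z_{iv}}\,\varepsilon^2\le2\varepsilon\,y_{iv}. \tag{5}$$

**Completing the approximation guarantee.** The event $O$ is determined before the season, and $\kappa_v\ge\kappa$. By Lemma 3 and (5), expected revenue is at least
$$\kappa\sum_vq_v\,\mathbb E\big[(1-\mathbf 1_O)\,r\cdot g_v\big]\ \ge\ \kappa\big((1-\varepsilon)\alpha\gamma-2\varepsilon\big)\sum_vq_v\,r\cdot y_v .$$
The last sum is at least $(1-2\varepsilon)(1-\varepsilon)\alpha\,\mathrm{OPT}$. Rescaling $\varepsilon$ proves Theorem 1. ∎

## 4. Proof of Theorem 2

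The factor $\kappa_v$ is close to one when arrivals at $v$ are rare or when $M_v$ is large. We use large multipliers for a constant number of initial customers and spread the others over sparse artificial slots. The three steps build this auxiliary instance, round its relaxation, and run the result on the true stream. As before, we may assume $B\ge8\varepsilon^{-6}$.

### 4.1 Step 1: An auxiliary instance

Let $G=\varepsilon^{-3}$ and $t_0\in\{2G,4G,\dots,2G/\varepsilon\}$. Set $q_t=0$ for $t>H$. The auxiliary instance is a single path with two parts.

* First come $t_0$ *opening states*. The $t$-th is reached with probability $q_t$ and always brings a customer.
* Then come $H$ blocks of $1/\varepsilon$ *slots* each. A slot in block $\ell$ is reached with probability $q_{t_0+G+\ell}$ and is occupied by a customer with probability $\varepsilon(1-\varepsilon)$.

Every customer has type distribution $\lambda$. States that are never reached are removed.

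**Lemma 4.** *For some $t_0$, the auxiliary optimum is at least $(1-4\varepsilon)\mathrm{OPT}$.*

Apply Section 3.1 for every $t_0$, and keep the solution of largest value.

### 4.2 Step 2: Choosing the multipliers

Set $M_v=1/\varepsilon$ at opening states and $M_v=1$ at slots. Then $\kappa_v\ge1-\varepsilon$ at every state. Since $\sum_iy_{iv}\le1$,
$$\sum_iz_i\le(1+\varepsilon)\big((1-2\varepsilon)B+t_0/\varepsilon\big)\le(1-\varepsilon)B+4\varepsilon^{-5}.$$
Hence (4) and (5) still hold.

### 4.3 Step 3: Serving the true stream

The seller moves along the auxiliary path and tosses the occupancy coins itself. At each opening state or occupied slot, it waits for the next true customer. For the analysis, run this process on an endless i.i.d. stream. It is then independent of $T$, and only the first $T$ customers count.

For a slot $v$ in block $\ell$, let $L_v$ be the event that at least $G+\ell$ earlier slots were occupied. For an opening state, let $L_v$ be empty. The number of earlier occupied slots has mean at most $(1-\varepsilon)\ell$ and variance at most $\ell$, so
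$$\Pr(L_v)\le\frac{\ell}{(G+\varepsilon\ell)^2}\le\frac1{4\varepsilon G}=\frac{\varepsilon^2}{4}.$$
This event is determined before $v$ and is independent of $c$. By (2) and (3), $\mathbb E[g_{iv}\mathbf 1_{L_v}]\le\varepsilon y_{iv}$.

**Completing the approximation guarantee.** If $L_v$ fails and $T\ge t_0+G+\ell$, every customer used through slot $v$ is among the first $T$. For the $t$-th opening state, the same holds when $T\ge t$. In both cases the condition on $T$ has the auxiliary probability $q_v$.

By Lemma 3(c), outside $O$ the credits of all such states are covered by true sales. Expected revenue is thus at least
$$(1-\varepsilon)\sum_vq_v\,\mathbb E\big[(1-\mathbf 1_{O\cup L_v})\,r\cdot g_v\big]\ \ge\ (1-\varepsilon)\big((1-\varepsilon)\alpha\gamma-3\varepsilon\big)\sum_vq_v\,r\cdot y_v .$$
By Lemmas 1 and 4, the last sum is at least $(1-7\varepsilon)\alpha\,\mathrm{OPT}$. Rescaling $\varepsilon$ proves Theorem 2. ∎

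## 5. Proof of Theorem 3

We first use closure to turn a violation of (1) into a static example. We then construct tests in which every catalog looks evenly spread unless a given formula is satisfiable. Finally, we place the example inside each test. We may assume $\gamma+\varepsilon\le1$.

### 5.1 Step 1: A static gap example

Let $P_x$ be the random set containing each $i$ independently with probability $1-e^{-x_i}$.

**Lemma 5.** *If $\mathcal F$ is closed, there are $\pi\in\mathcal F$ and a random assortment $Q$, with rational law and marginals $x$, such that $f(I)=\max_{A\subseteq I}\sum_i\pi(i,A)$ satisfies*
$$\mathbb Ef(P_x)<(\gamma+\varepsilon)\,\mathbb Ef(Q).$$

Fix this example. Its number of products $m$ is a constant.

### 5.2 Step 2: Balanced tests

Let $W$ be a set, and let $\Sigma,\Lambda$ be alphabets. A *test* consists of distinct $w_1,\dots,w_d\in W$ and maps $\phi_1,\dots,\phi_d:\Sigma\to\Lambda$. For $I\subseteq W\times\Sigma$, write $I(w)=\{a:(w,a)\in I\}$ and $\tau(I)=|I|/|W|$. The test is *$\delta$-balanced for $I$* if the sets $\phi_j(I(w_j))$ are pairwise disjoint and
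$$\max_j|I(w_j)|\le\delta d,\qquad\sum_j|I(w_j)|\le(\tau(I)+\delta)d.$$

**Lemma 6.** *Fix $\delta>0$, $\Theta\ge1$ and an integer $d_0\ge1$. From a 3SAT formula one can construct, in polynomial time, a set $W$, constant-size alphabets, and an explicit distribution over tests with $d_0\le d\le O(1)$, such that:*

*(a) if the formula is satisfiable, some $a^\star:W\to\Sigma$ has $\phi_1(a^\star(w_1))=\dots=\phi_d(a^\star(w_d))$ in every test;*

*(b) otherwise, for every $I$ with $\tau(I)\le\Theta$, the test is $\delta$-balanced for $I$ with probability at least $1-\delta$.*

Balance replaces concavity in our argument. It prevents a catalog from gaining by concentrating its budget on some of the tests.

### 5.3 Step 3: The reduction

Apply Lemma 6 with $\Theta=1$ and $d_0\ge m$. The products are $W\times\Sigma$, all with unit revenue, and $B=|W|$.

To generate a type, first draw a test. Then, independently for each $b\in\Lambda$, draw a copy $Q_b$ of $Q$ and a uniformly random injection $\psi_b:Q_b\to[d]$. For $b=\phi_j(a)$, define
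$$\sigma(w_j,a)=i\quad\text{if } i\in Q_b\text{ and }\psi_b(i)=j.$$
Leave $\sigma$ undefined elsewhere. The type follows a lift of $\pi$ along $\sigma$, so its best revenue from a catalog $I$ is exactly $f(\sigma(I))$. There are polynomially many types, and we list them with their probabilities.

**Satisfiable formulas.** Take $I=\{(w,a^\star(w)):w\in W\}$. If $b$ is the common label in the test, then $\sigma(I)=Q_b$. This catalog has value $\mathbb Ef(Q)$.

**Unsatisfiable formulas.** Fix $I$ with $|I|\le B$ and condition on a balanced test. There are at most $(1+\delta)d$ pairs $(j,b)$ with $b\in\phi_j(I(w_j))$, and their labels $b$ are distinct. These pairs therefore act as independent trials. Each contributes at most one element to $\sigma(I)$, namely $i$ with probability $x_i/d$.

If there are fewer than $d$ trials, add more, which cannot decrease $f$. Trials beyond the first $d$ contribute something with probability at most $\delta m$. Replacing one trial by independent $\mathrm{Poisson}(x_i/d)$ counts costs at most $(m/d)^2$ in total variation. Since $0\le f\le1$, the catalog has value at most
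$$\mathbb Ef(P_x)+\delta+\delta m+m^2/d_0 .$$
For small $\delta$ and large $d_0$, this is a constant below $(\gamma+\varepsilon)\mathbb Ef(Q)$. Theorem 3 follows. ∎

### 5.4 Consequences

Catalog values in this reduction are computable in polynomial time. A randomized algorithm beating $\gamma$ by a constant would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$. Since JAC is a special case of both arrival models, Theorems 1–3 prove Corollary 1.

The hardness is not peculiar to $T=1$. For any fixed bounded horizon law with $\mathbb E[T]>0$, give probability $1-\zeta$ to a type that never buys. The best revenue from a catalog then lies between $(1-\zeta H)\zeta\,\mathbb E[T]$ and $\zeta\,\mathbb E[T]$ times its JAC value. The gap therefore persists for small $\zeta$.

**Lemma 7.** *For closed $\mathcal F$, an $\alpha$-approximation for JAC yields an $(\alpha/7)$-oracle.*

In Corollary 2, (a) implies (c) by Theorem 3 and Lemma 7. A randomized oracle can be made reliable by repetition, so (c) implies (b) by Theorem 1. Finally, (b) contains (a) as a special case. ∎

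## 6. Proof of Theorem 4

We use Lemma 6 with many price levels. The three steps define the instance, evaluate the intended catalog, and bound all catalogs when the formula is unsatisfiable.

### 6.1 Step 1: Price levels at many scales

Fix a large integer $J$, let $P=2^J$, and apply Lemma 6 with $\Theta=P$ and $\delta<1$. The products are the triples $(\ell,w,a)\in[P]\times W\times\Sigma$. A product at level $\ell$ has revenue $r_\ell=\lceil2^{\theta\ell}\rceil$, and $B=P|W|$.

A type is generated by four draws:

1. a test;
2. a uniform scale $L\in\{2,4,\dots,2^J\}$;
3. a uniform block from the partition of $[P]$ into intervals of length $L$;
4. for each $b\in\Lambda$, an independent uniform level $\ell_b$ in that block.

Product $(\ell,w_j,a)$ has weight $2^{-\ell}/d$ if $\ell=\ell_{\phi_j(a)}$. All other weights are zero.

### 6.2 Step 2: Satisfiable formulas

Stock $(\ell,w,a^\star(w))$ for all $\ell$ and $w$. Each type gives positive weight to exactly $d$ stocked products, all at one level $\ell$. Their total weight is $2^{-\ell}\le1$, so offering them earns at least $r_\ell2^{-\theta\ell}/2\ge1/2$.

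### 6.3 Step 3: Unsatisfiable formulas

Fix a catalog. Let $I_\ell$ be its part at level $\ell$ and $\tau_\ell=\tau(I_\ell)$, so that $\sum_\ell\tau_\ell\le P$. For a given type, let $n_\ell d$ be the number of catalog products of positive weight at level $\ell$. Let $Y$ be the maximum of $\tau_\ell/L$ over the type's block, and put
$$C_\theta=\frac1{1-2^{-\theta}}+\frac1{1-2^{\theta-1}}.$$

**Lemma 8.** *(a) Every assortment from the catalog earns at most $2C_\theta(\max_\ell n_\ell)^\theta$ from the type. (b) $\mathbb E[Y^\theta]\le C_\theta J^{-\theta}$.*

With probability at least $1-P\delta$, the test is balanced for every $I_\ell$. Condition on such a test and on the block. Outside the block, $n_\ell=0$. Inside it,
$$n_\ell=\sum_b\mu_{\ell b}\mathbf 1\{\ell_b=\ell\},\qquad \mu_{\ell b}=\frac1d\,\big|\{(j,a):a\in I_\ell(w_j),\ \phi_j(a)=b\}\big|.$$
Balance gives $\mu_{\ell b}\le\delta$ and $\sum_b\mu_{\ell b}\le\tau_\ell+\delta$. So $n_\ell$ has mean at most $Y+\delta$ and variance at most $\delta(P+1)$.

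By Chebyshev's inequality, $\max_\ell n_\ell\le Y+\delta+\delta^{1/4}$, except with total probability at most $P\delta+P(P+1)\sqrt\delta$. Revenue never exceeds the constant $r_P$. By Lemma 8, every catalog thus has value at most $2C_\theta^2J^{-\theta}+o(1)$ as $\delta\to0$ with $J$ fixed.

Choosing $J$ large and then $\delta$ small makes this an arbitrarily small fraction of $1/2$. Theorem 4 follows. ∎

## References

Agrawal S, Ding Y, Saberi A, Ye Y (2012) Price of correlations in stochastic optimization. *Oper. Res.* 60(1).

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45(3).

Bai Y, El Housni O, Rusmevichientong P, Topaloglu H (2025) Coordinated inventory stocking and assortment customization. *Oper. Res.*

Barman S, Fawzi O, Fermé P (2021) Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.

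Braverman M, Derakhshan M, Molina Lovett A (2022) Max-weight online stochastic matching: Improved approximations against the online benchmark. *Proc. EC*.

Carr R, Vempala S (2002) Randomized metarounding. *Random Structures Algorithms* 20(3).

Chekuri C, Vondrák J, Zenklusen R (2014) Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43(6).

Désir A, Goyal V, Zhang J (2022) Capacitated assortment optimization: Hardness and approximation. *Oper. Res.* 70(2).

El Housni O, Hennebelle U (2026) A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

El Housni O, Topaloglu H (2023) Joint assortment optimization and customization under a mixture of multinomial logit models. *Oper. Res.* 71(4).

Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45(4).

Feige U, Kilian J (2000) Two-prover protocols—low error at affordable rates. *SIAM J. Comput.* 30(1).

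Feldman J, Huang Y, Zhang H (2026) Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Fu et al. (2026) Cited as described in Feldman, Huang and Zhang (2026).

Gallego G, Ratliff R, Shebalov S (2015) A general attraction model and sales-based linear program for network revenue management under customer choice. *Oper. Res.* 63(1).

Papadimitriou C, Pollner T, Saberi A, Wajc D (2021) Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *Proc. EC*.

Raz R (1998) A parallel repetition theorem. *SIAM J. Comput.* 27(3).

Sun S, Udwani R (2026) Dynamic assortment optimization under arbitrary demand distributions: The uniform price setting. arXiv:2611.18421.

Sun S, Udwani R, Shen ZJM (2025) A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604.

Udwani R (2025) Submodular order functions and assortment optimization. *Management Sci.*

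---

# Electronic Companion

## A. Proof from Section 2

### A.1 Proof of Proposition 1

**Single-offer models.** Let $s_i=\Pr(Q=\{i\})$ and $s=\sum_is_i\le1$, so that $y_i=s_i\pi(i,\{i\})$. Retain each of the $N_i$ units with probability $s_i/x_i$, and offer the product of a uniformly chosen retained unit, if there is one.

Given $N$, product $i$ is offered with probability at most $N_is_i/x_i$, so its cap is respected. Overall, it is offered with probability $s_i(1-e^{-s})/s\ge(1-1/e)s_i$. One product with $x_1=y_1=1$ attains the factor $1-1/e$.

**MNL models.** We adapt the threshold argument of El Housni and Hennebelle (2026) to Poisson caps. Let $\pi(i,S)=v_i/(1+V(S))$ and $y_0=1-\sum_iy_i$, and ignore products with $y_i=0$. Put $b_i=v_i/(1+v_i)$. Then $y_i\le v_iy_0$ and $y_i/x_i\le b_i$.

Define $s_i=\min\{N_iy_i/x_i,\ b_i\}$. Since $\min\{1,Nt\}\ge1-(1-t)^N$ for $t\in[0,1]$,
$$\mathbb Es_i\ge b_i(1-e^{-y_i/b_i})\ge\frac{y_ib_i}{y_i+b_i}.$$
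Thus $1/\mathbb Es_i-1\le1/y_i+1/v_i\le1/\mu_i$, where $\mu_i=y_i/(1+y_0)$. With $a_i=s_i/(1-s_i)\le v_i$, this says $\mathbb E[(a_i-\mu_i)/(1+a_i)]\ge0$.

For any $D\ge0$, the function $h(a)=(1+a)/(1+a+D)$ is nondecreasing, so $(a-\mu_i)h(a)\ge(a-\mu_i)h(\mu_i)$. Hence
$$\mathbb E\Big[\frac{a_i-\mu_i}{1+a_i+D}\Big]\ge0. \tag{6}$$

Choose $t\ge0$ with $t=\sum_i\mu_i(r_i-t)^+$, and let $S=\{i:r_i\ge t\}$. Put $g_0=1/(1+\sum_{i\in S}a_i)$ and $g_i=a_ig_0\mathbf 1\{i\in S\}$.

Every nonnegative vector with $g_0+\sum_ig_i=1$ and $g_i\le v_ig_0$ is the vector of MNL choice probabilities of some random assortment (Gallego et al. 2015). Also $g_i\le s_i$, so the caps hold and $\Phi\ge r\cdot g$. By independence and (6), $\mathbb Eg_i\ge\mu_i\mathbb Eg_0$ for $i\in S$. Therefore
$$\mathbb E[r\cdot g]-t=\sum_{i\in S}(r_i-t)\mathbb Eg_i-t\,\mathbb Eg_0\ge0.$$
Finally, $r\cdot y\le t(1-y_0)+\sum_iy_i(r_i-t)^+=2t$. ∎

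## B. Proofs from Section 3

### B.1 Proof of Lemma 1

**Upper bound.** Given an inventory $c$ and a policy, set $x=c$. Let $\nu_{vk}$ be the law of the offer given state $v$ and type $k$, or the empty offer if $\lambda_{vk}=0$. The path is exogenous, so the expected stock of $i$ on reaching $v$ is $c_i-\sum_{v'\prec v}y_{iv'}$. This stock is independent of the current type, and its mean bounds the probability that $i$ is offered. The solution is thus feasible, and its value is the policy's revenue.

**Approximate separation.** We use the standard ellipsoid argument (see Carr and Vempala 2002). The dual of (LP) minimizes $\beta B+\sum_{v,k}\eta_{vk}$ over nonnegative variables, subject to $\beta\ge\sum_{v,k}\xi_{ivk}$ for all $i$ and
$$\eta_{vk}\ge R^k_{\rho_{vk}}(A)-\sum_{i\in A}\xi_{ivk}\quad\forall A,\qquad\text{where }\ \rho_{ivk}=\lambda_{vk}\Big(q_vr_i-\sum_{v'\succ v}\sum_{k'}\xi_{iv'k'}\Big).$$

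Fix $v,k$, and abbreviate the right-hand side as $R(A)-\xi(A)$. By substitutability, products with nonpositive reward can be dropped. Let $\alpha'=(1-\varepsilon)\alpha$, and let $A^\star$ maximize $\alpha'R(A)-\xi(A)$. Comparison with the empty set gives $\xi(A^\star)\le\alpha R(A^\star)$.

Call the oracle with sizes $\xi$, using budget zero and a geometric grid of budgets with ratio $1+\varepsilon$. One budget lies in $[\xi(A^\star),(1+\varepsilon)\xi(A^\star)]$. For it, the returned set satisfies
$$R(A)-\xi(A)\ge\alpha R(A^\star)-(1+\varepsilon)\xi(A^\star)\ge\alpha'R(A^\star)-\xi(A^\star).$$
So we either find a violated constraint or certify that $\eta_{vk}\ge\alpha'R(A)-\xi(A)$ for all $A$.

Suppose no violation is found for any $v,k$. Average these inequalities under an optimal primal solution, of value $U$, to get
$$\sum_{v,k}\eta_{vk}\ \ge\ \alpha'U-\sum_{i,v,k}\xi_{ivk}\Big(m_{ivk}+\sum_{v'\prec v}y_{iv'}\Big)\ \ge\ \alpha'U-\beta B.$$
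Hence every dual point with objective below $\alpha'U$ is cut off. For any target below $\alpha'U$, the ellipsoid method therefore generates polynomially many columns whose restricted primal exceeds the target. Binary search on the target, and rescaling $\varepsilon$, prove the claim for (LP).

The dual for $\Phi(u)$ minimizes $\eta+u\cdot\xi$ over nonnegative variables with $\xi+\rho\ge r$ and $\eta\ge R_\rho(A)$ for all $A$. If the oracle finds no violation, then $(\eta/\alpha,\xi,\rho)$ is feasible, so the objective is at least $\alpha\Phi(u)$. The same argument applies. ∎

### B.2 Proof of Lemma 2

Drop the index $v$, and let $h_i=My_i/z_{iv}$, which is at most one by (2). Let $S$ be the set of products physically in stock. By substitutability, each $i\in S$ is bought with probability $P_i\ge g_i$. Hence $s=\sum_{i\in S}g_i\le p_v$. If $s=0$, delete units independently. Assume now that $s>0$.

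Consider an auxiliary experiment in which units are deleted as in (a). By (3), some unit of $i$ is deleted with probability
$$1-(1-h_i)^{N_i}\ge1-e^{-N_ih_i}\ge1-e^{-Mg_i}.$$
We can therefore couple the deletions, product by product, with independent $Z_i\sim\mathrm{Poisson}(Mg_i)$ for $i\in S$, so that $Z_i>0$ implies a deletion of $i$.

Choose one of the $\sum_iZ_i$ points uniformly and let $I$ be its product, with $I=0$ if there are no points. Then
$$\Pr(I=i)=g_i\,\frac{1-e^{-Ms}}{s}\ge\kappa_vg_i,$$
because the fraction decreases in $s$. Independently reset $I$ to zero with the probability that makes this an equality.

In the real system, when $i$ is bought, set $I=i$ with probability $\kappa_vg_i/P_i$. In all other cases set $I=0$. This $I$ has the same law as in the experiment. Now sample the deletions from their conditional law given $I$ in the experiment. Properties (a) and (b) follow.

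The conditional sampling is efficient. First sample the value of $I$ before the reset. If it is zero, then $Z=0$. Otherwise, the number of points is a Poisson variable conditioned to be positive, and the unchosen points are i.i.d. with probabilities $g_i/s$. Given $Z$, deletions are independent across products. ∎

### B.3 Proof of Lemma 3

(a) Independent thinning preserves independent Poisson laws. By Lemma 2(a) and induction along the path, the virtual counts on reaching $v$ are independent $\mathrm{Poisson}(z_{iv})$. By (2), inequality (1) applies with $Q\sim\nu_{vk}$ and $x_i=z_{iv}$. It gives $\mathbb E\Phi^k(u^k)\ge\gamma\sum_ir_iy_{ivk}$. Multiply by $(1-\varepsilon)\alpha\lambda_{vk}$ and sum over $k$.

(b) For a product in stock, this is Lemma 2(b). Otherwise the conditional mean is $N_iM_vy_{iv}/z_{iv}\ge g_{iv}$.

(c) If $i$ has not sold out, each of its credits so far came with a sale. If it has sold out, its sales equal $c_i$. Its credit never exceeds its number of deleted virtual units, which is at most $c_i$. ∎

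## C. Proof from Section 4

### C.1 Proof of Lemma 4

Run an optimal policy on an endless stream, and let $\rho_t$ be its expected revenue at step $t$. Then $\mathrm{OPT}=\sum_tq_t\rho_t$. The $1/\varepsilon$ windows $(t_0,t_0+2G]$ are disjoint. Choose one that contributes at most $\varepsilon\,\mathrm{OPT}$.

In the auxiliary instance, stock the same inventory and execute the steps of this policy in order, keeping its inventory on a separate ledger.

* The first $t_0$ steps use the opening states.
* The steps in the window use simulated customers.
* Each later step independently uses a simulated customer with probability $2\varepsilon$, and otherwise waits for the next occupied slot.

Simulated purchases reduce only the ledger, so all offers are feasible. The ledger trajectory has its original law and is independent of these coins and of the slot occupancies.

Consider step $t=t_0+2G+j\le H$. Let $X$ count the occupied slots in the first $G+j$ blocks, and let $Y$ count the unsimulated steps among the preceding $j-1$. The difference $X-Y$ has mean at least $G/2+\varepsilon j$ and variance at most $G+2j$. Hence
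$$\Pr(X\le Y)\le\frac{G+2j}{(G/2+\varepsilon j)^2}\le\frac4G+\frac1{\varepsilon G}\le2\varepsilon^2.$$
If $X>Y$ and step $t$ is unsimulated, it is served within the first $G+j$ blocks. Its slot is then reached with probability at least $q_t$. Total expected revenue is at least
$$(1-\varepsilon)(1-2\varepsilon)(1-2\varepsilon^2)\,\mathrm{OPT}\ge(1-4\varepsilon)\,\mathrm{OPT}. \qquad ∎$$

## D. Proofs from Section 5

### D.1 Proof of Lemma 5

Choose $(\pi,r,Q,x)$ that violates (1) with $\gamma+\varepsilon$ in place of $\gamma$. By scaling and continuity, assume that $r\in[0,1]^n$ is rational.

Create a variant $(i,u)$ for each positive value $u$ of $\pi(i,\cdot)$. Lift $\pi$ along $(i,u)\mapsto i$, and damp variant $(i,u)$ with rate $r_i$ and ceiling $r_iu$. The resulting model is in $\mathcal F$. Let $f$ be its best-assortment function under unit revenues.

Put $Q'=\{(i,\pi(i,Q)):\pi(i,Q)>0\}$, with marginals $x'_{iu}$. By substitutability, offering $Q'$ sells each $(i,u)\in Q'$ with probability $r_iu$. Hence $\mathbb Ef(Q')\ge r\cdot y$.

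Independently give each of the $N_i$ units mark $u$ with probability $x'_{iu}/x_i$, and mark zero otherwise. The set $P'$ of pairs $(i,u)$ that appear with $u>0$ has the law of $P_{x'}$. Let $U_i$ be the sum of the marks of product $i$.

Any offer $A\subseteq P'$ sells the variants of $i$ with total probability at most $r_i\min\{U_i,\pi(i,\sigma(A))\}$. Thus $f(P')\le\Phi(U)$. Since $\mathbb E[U_i\mid N]=N_iy_i/x_i$, Jensen's inequality gives
$$\mathbb Ef(P_{x'})\le\mathbb E\,\Phi\big((N_iy_i/x_i)_i\big)<(\gamma+\varepsilon)\,r\cdot y\le(\gamma+\varepsilon)\,\mathbb Ef(Q').$$
Both ends are continuous in the law of $Q'$, so this law can be made rational. ∎

### D.2 Proof of Lemma 6

We use the hardness of Label Cover (Arora et al. 1998, Raz 1998; see Feige 1998 for the regular form). For each fixed $\eta>0$, a formula can be mapped in polynomial time to a biregular bipartite graph $(U,V,E)$, constant-size alphabets $\Sigma_0,\Lambda$, and maps $\phi_{uv}:\Sigma_0\to\Lambda$ on its edges. An edge is satisfied when $\phi_{uv}$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than an $\eta$ fraction. We may assume $|U|\ge2$.

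**Construction.** Let $\beta\le\min\{\delta,1/2\}$ be small, with $1/\beta$ an integer. Define $d_h=d_0\beta^{-2h}$ for $h=1,\dots,\beta^{-2}$, and let $D$ be the largest of these. Choose $s\ge D$ with $D^22^{1-s}\le1/2$, and set $\eta=\beta/D^4$. Let $W=U^s$ and $\Sigma=\Sigma_0^s$.

Draw $h$, a coordinate $\iota\in[s]$ and $v\in V$ uniformly, and set $d=d_h$. Draw $w_1,\dots,w_d$ independently. In each tuple, coordinate $\iota$ is a uniform neighbor of $v$, and the other coordinates are uniform in $U$. The map $\phi_j$ applies the corresponding edge map to coordinate $\iota$ of a label.

The tuples are distinct with probability at least $1/2$. The final distribution conditions on this event, which at most doubles failure probabilities. We analyze the unconditioned experiment, in which each $w_j$ is uniform on $W$.

For (a), apply a satisfying labeling in every coordinate. For (b), write $t(w)=|I(w)|$, so that $\mathbb Et=\tau(I)\le\Theta$.

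**Large lists.** By Markov's inequality, some $t(w_j)$ exceeds $d/\beta$ with probability at most $\Theta\beta$.

The intervals $K_h=(\beta d_h,\,d_h/\beta]$ are disjoint. Given $h$, some $t(w_j)$ lies in $K_h$ with probability at most $\mathbb E[t\,\mathbf 1\{t\in K_h\}]/\beta$. Averaging over the $\beta^{-2}$ values of $h$ bounds this by $\Theta\beta$. So all lists in the test have size at most $\beta d$, except with probability $2\Theta\beta$.

**Total list size.** Fix $d$ and put $t'=t\,\mathbf 1\{t\le\beta d\}$. Then $\operatorname{Var}t'\le\beta d\,\Theta$.

The centered conditional expectations of $t'$ given single coordinates are projections onto mutually orthogonal subspaces. Their variances therefore sum to at most $\operatorname{Var}t'$. Averaging over the neighbors of $v$ cannot increase variance, so $\operatorname{Var}\mathbb E[t'(w_1)\mid\iota,v]\le\operatorname{Var}t'/s$. The tuples are i.i.d. given $(\iota,v)$, and thus
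$$\operatorname{Var}\Big(\frac1d\sum_jt'(w_j)\Big)\le\Big(\frac1d+\frac1s\Big)\operatorname{Var}t'\le2\beta\Theta.$$
This average exceeds $\tau(I)+\delta$ with probability at most $2\beta\Theta/\delta^2$.

**Disjointness.** Draw two independent labelings $a_1,a_2$ of $W$, choosing uniformly from $I(w)$ whenever it is nonempty. If the lists of $w_1,w_2$ have size at most $D$ and their images meet, then $\phi_1(a_1(w_1))=\phi_2(a_2(w_2))$ with probability at least $D^{-2}$.

Now fix $a_1,a_2,\iota$ and the other coordinates of $w_1,w_2$. This yields two labelings of $U$. Label $U$ by the first. Label each $v$ by projecting the second from a random neighbor. The expected fraction of satisfied edges equals the conditional agreement probability, which is therefore at most $\eta$.

A union bound over pairs shows that two lists of size at most $D$ have intersecting images with probability at most $D^4\eta=\beta$.

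The total failure probability after conditioning is at most $2(2\Theta\beta+2\beta\Theta/\delta^2+\beta)$. This is at most $\delta$ for small $\beta$. ∎

### D.3 Proof of Lemma 7

Discard products with $b_i>C$. We may then assume $C>0$. Let $e_i$ be the least power of two that is at least $\max\{1,nb_i/C\}$, so that $e_i\le1+2nb_i/C$.

Create copies $(i,0),\dots,(i,e_i-1)$ of each product, with revenue $\rho_i$, and set $B=3n$. There are $\max_ie_i$ equally likely types. Type $k$ follows a lift along $(i,k\bmod e_i)\mapsto i$.

The copies of any feasible assortment number at most $3n$. So the JAC optimum is at least the single-type optimum $R^\star$. An $\alpha$-approximate JAC solution projects to sets $S_k\subseteq\mathcal N$ with average revenue at least $\alpha R^\star$.

Each copy of $i$ is used by a $1/e_i$ fraction of the types. Hence the average of $\sum_{i\in S_k}e_i$ is at most $3n$, and the average of $b(S_k)$ is at most $3C$.

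Next-fit packing splits $S_k$ into at most $1+2b(S_k)/C$ feasible parts, which is at most seven on average. By substitutability, the revenues of the parts sum to at least $R_\rho(S_k)$. The best part earns at least $\alpha R^\star/7$. ∎

## E. Proof from Section 6

### E.1 Proof of Lemma 8

(a) Let $V>0$ be the total offered weight and $\bar n=\max_\ell n_\ell$. The offered weight at level $\ell$ is at most $\min\{V,2^{-\ell}\bar n\}$, and $r_\ell\le2\cdot2^{\theta\ell}$. So revenue is at most
$$2V^{\theta-1}\sum_\ell2^{\theta\ell}\min\{V,\ 2^{-\ell}\bar n\}.$$
Split the sum at $2^\ell=\bar n/V$. The two geometric series total at most $C_\theta V^{1-\theta}\bar n^\theta$.

(b) The event $Y<1/J$ contributes at most $J^{-\theta}$. Each block of length $L$ is drawn with probability $L/(JP)$. If it has $Y\ge1/J$, charge it to a level $\ell$ attaining its maximum. Then $L\le J\tau_\ell$, and each level is charged at most once per scale. These blocks contribute at most
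$$\frac1{JP}\sum_\ell\tau_\ell^\theta\sum_{L\le J\tau_\ell}L^{1-\theta}\ \le\ \frac1{JP}\sum_\ell\frac{J^{1-\theta}\,\tau_\ell}{1-2^{\theta-1}}\ \le\ \frac{J^{-\theta}}{1-2^{\theta-1}},$$
where $L$ runs over powers of two. Adding the two contributions gives $\mathbb E[Y^\theta]\le C_\theta J^{-\theta}$. ∎
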